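# How Robust Can In-Place Zeroth-Order Fine-Tuning Be? Lower Bounds on Restoration Drift and an Optimal Restoration Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient zeroth-order (ZO) optimizers perturb the weights in place and then subtract the perturbation. In floating point, this does not restore the weights. Feng and Huang (2026) report that their Bayesian optimizer BSZO tolerates low precision better than MeZO, but they analyze it in exact arithmetic. We bound how far such robustness can go.

Our model is a fixed pattern of round-to-nearest additions along Gaussian directions of scale $\varepsilon$, followed by one update per direction, with *any* rule for the update coefficients. For large enough precision, dimension and horizon, and for $\varepsilon$ in stated ranges, we prove three lower bounds on the root-mean-square error. MeZO's pattern $(+1,-2,+1)$ forces an error proportional to the weights themselves. So does off-axis subspace sampling, if the addends are rounded. Every pattern forces an error of order $\varepsilon$ near a power of two.

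Conversely, the restoration drift of BSZO's default pattern is $O(\varepsilon\sqrt{\log T})$ plus a few units in the last place (ulps). A new stateless restoration rule reduces the first term by a factor of order $2^p$ in $p$-bit precision, which is optimal up to constants. We also give explicit constants for MeZO's pattern in bf16.

## 1. Introduction

ZO fine-tuning fits in inference memory because it keeps a single copy of the weights. MeZO (Malladi et al., 2023) adds $\varepsilon z$, then $-2\varepsilon z$, then $\varepsilon z$, regenerating $z$ from a seed. BSZO (Feng and Huang, 2026) adds and subtracts each of $k$ directions in turn, and combines the measurements with a Kalman filter. Its largest reported advantage is in bf16. Its authors remark that the weights are not fully recovered after a perturbation, but their convergence theorem ignores this error.

The two patterns round differently. Suppose the floats near $x$ are the integers and $\varepsilon z=0.3$. BSZO visits $x,x,x$. MeZO visits $x,x,x-1,x-1$. The error does not shrink with the learning rate, and a new one is drawn at every step.

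This leads to two questions. Can better inference compensate for these errors? Can a better pattern avoid them? Our contributions are as follows.

1. **Lower bounds for every coefficient rule** (Theorem 4.1). They hold for fixed patterns with Gaussian directions, at large enough precision and dimension, even if the rule knows the minimizer. They give a floor on the gradient norm for a noiseless isotropic quadratic.
2. **A classification of patterns** (Theorems 4.1 and 4.3). With exact addends, a pattern avoids large drift exactly when its additions cancel in pairs. With rounded addends, and each direction added once and removed once, only BSZO's out-and-back order avoids it.
3. **An optimal restoration rule** (Theorem 4.4). Any number of consecutive restorations costs at most a constant times the worst-case error of one. The rule is exact on a slightly coarser grid.
4. **An explicit bf16 bound** (Theorem 5.1). Take $\varepsilon=10^{-4}$ and at least $10^9$ weights with targets near $0.012$. After 5000 or more steps, MeZO's pattern leaves an error of at least 14 ulps with exact addends and 5 ulps with rounded ones.

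Our upper bounds concern restoration error only. Rounding of the updates is a separate matter. We report no experiments.

## 2. Related Work

**Zeroth-Order Optimization for LLMs.** The three-addition pattern also appears in HiZOO (Zhao et al., 2025), LOZO (Chen et al., 2024) and 1.5-SPSA (Chaubard et al., 2026), although their directions fall outside our model. Restoration can be avoided by modifying the forward pass (Li and Ding, 2026). We treat the forward pass as a black box that reads the stored weights. Hoy et al. (2026) study a random walk of the weights caused by the updates. Unlike ours, it vanishes with the learning rate.

**Lower Bounds and Low Precision.** Oracle lower bounds (Duchi et al., 2015; Xia and Yuan, 2026) let the optimizer store its iterate exactly. Analyses of quantized training (Li et al., 2017) concern the rounding of updates. We know of no earlier lower bound for the error caused by restoration.

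**Drift in Floating-Point Addition.** The closest earlier result is due to Reiser and Knuth (1975). Under round-to-even, repeatedly adding and subtracting *one fixed* number changes a float at most once. Theorem 4.3 treats arbitrary sequences of addends, and Theorem 4.1 shows that the drift can then be many ulps. Maclaurin et al. (2015) obtain reversibility by storing the lost bits, whereas our rule stores nothing. The idea of choosing the simplest number in an interval comes from Conway (1976) and from float printing (Steele and White, 1990).

## 3. Method

### 3.1 Preliminaries

Let $F$ be a finite binary floating-point format with precision $p\ge4$, gradual underflow and largest element $\Omega$. Put $u=2^{-p}$. The map $\mathrm{fl}:\mathbb R\to F$ returns the nearest float, with ties going to the even significand. A *binade* is an interval $[b,2b]$ in the normal range with $b$ a power of two. Its floats have spacing $h=2ub$. We write $\mathrm{ulp}(x)$ for the spacing just above $|x|$.

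**Definition 3.1.** A *leg* with nominal addend $t\in\mathbb R$ maps $x$ to $\mathrm{fl}(x+t)$ in *fused* arithmetic, and to $\mathrm{fl}(x+\mathrm{fl}(t))$ in *split* arithmetic.

Split arithmetic describes code that stores the scaled direction in the working format before adding it. Statements hold in both arithmetics unless we say otherwise.

### 3.2 In-Place Methods

**Definition 3.2.** A *probe* $W$ is a nonempty list $(a_1,i_1),\dots,(a_r,i_r)$, where the $a_l$ are nonzero integers, $i_l\in\{1,\dots,k\}$, and $\sum_{l:i_l=i}a_l=0$ for each $i$. One step of an *in-place method* with probe $W$ acts on $\theta\in F^n$ as follows.

1. Draw $z_1,\dots,z_k\sim\mathcal N(0,I_n)$, independently of each other and of the past.
2. Apply the legs $a_1\varepsilon z_{i_1},\dots,a_r\varepsilon z_{i_r}$ coordinatewise, evaluating the loss between legs as desired.
3. Choose $\mu\in\mathbb R^k$ in any way, and apply the update legs $\mu_1z_1,\dots,\mu_kz_k$.

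The vector $\mu$ absorbs the sign and the learning rate. Every prior, filter, noise estimate and step-size schedule is therefore covered. Rational $a_l$ reduce to integers by rescaling $\varepsilon$.

**Definition 3.3.** A probe is:

- *paired* if $(a,i)$ and $(-a,i)$ occur equally often for all $a,i$, and *unpaired* otherwise;
- *out-and-back* if it is a concatenation of blocks $(a,i),(-a,i)$;
- *overlapping* if, for some directions $i\ne j$, exactly one leg of $j$ follows the last leg of $i$.

MeZO's probe is unpaired. Algorithm 1 of Feng and Huang is out-and-back. An off-axis sample in their Algorithm 2 uses $(d_1,1),(d_2,2),(-d_1,1),(-d_2,2)$, which is paired and overlapping.

If every direction has exactly two legs, the probe is out-and-back or overlapping. To see this, delete trailing blocks $(a,i),(-a,i)$. If anything remains, its last two legs supply $i$ and $j$.

### 3.3 Algorithm

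For $x\in F$, let $\nu(x)$ be the largest power of two of which $x$ is an integer multiple, with $\nu(0)=\infty$. Given a perturbed weight $y$ and the addend $v$ that produced it, define

$$I(y,v)=\{x\in F:\mathrm{fl}(x+v)=y\},\qquad \mathrm{Res}(y,v)=\arg\max_{x\in I(y,v)}\nu(x).$$

The maximizer is unique (Appendix A.5).

> **Algorithm 1: Measurement with simplest-preimage restoration**
>
> 1. For each weight $j$, generate $v_j$ from the seed and set $\theta_j\leftarrow\mathrm{fl}(\theta_j+v_j)$.
> 2. Evaluate the loss.
> 3. For each weight $j$, regenerate $v_j$ and set $\theta_j\leftarrow\mathrm{Res}(\theta_j,v_j)$.

The endpoints of $I(y,v)$ can be found by binary search, and they determine the maximizer. The rule needs $O(1)$ additional words and no additional forward pass.

## 4. Theoretical Analysis

**Theorem 4.1 (Lower bounds).** For every probe $W$ there are constants $c,C>0$, depending only on $W$, with the following property. Let $[b,2b]$ be a binade of spacing $h$, with $h/4$ normal and $4b\le\Omega$. Let $h\le\varepsilon\le b/(C\sqrt p)$. Suppose $\theta^*\in F^n$ and one row of the table applies.

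| Case | Hypothesis | Range of every $\lvert\theta_j^*\rvert$ | $q$ | $D$ |
|---|---|---|---|---|
| (A) | $W$ unpaired | $[5b/4,\,7b/4]$ | $1$ | $b$ |
| (B) | $W$ paired and overlapping, split arithmetic | $[5b/4,\,7b/4]$ | $\varepsilon/b$ | $b$ |
| (C) | any $W$, with $Ch\le\varepsilon\le\sqrt{hb}$ | $[2b-2\varepsilon,\,2b-\varepsilon]$ | $1$ | $\varepsilon$ |

Put $N=\min\{T,\ n/\log(n|F|)\}$ and assume $qN\ge C$. Then every in-place method with probe $W$, from every starting point, satisfies

$$\frac1n\,\mathbb E\|\theta_T-\theta^*\|^2\ \ge\ c\,\min\{D^2,\ qh^2N\}.$$

The condition on $\varepsilon$ forces $p$ to exceed a constant, which we have not optimized. Section 5 treats bf16 separately.

In (A) and (B) the rate $qh^2T$ is sharp. With $\mu=0$, a weight started in $[5b/4,7b/4]$ moves a distance $\lambda\le b/8$ within $T$ steps with probability $O(qh^2T/\lambda^2)$ (Appendix A.3). The time needed to reach constant relative error is thus of order $4^p$ in (A) and $4^pb/\varepsilon$ in (B).

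**Corollary 4.2.** In the setting of Theorem 4.1, let $\mathcal L(\theta)=\frac L2\|\theta-\theta^*\|^2$ and $n/\log(n|F|)\ge D^2/(qh^2)$. Then

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\ \ge\ cL^2nD^2 .$$

This follows from $\nabla\mathcal L=L(\theta-\theta^*)$. In exact arithmetic, Theorem 4.2 of Feng and Huang bounds the same average by a quantity that tends to zero for learning rates proportional to $T^{-1/2}$. No improvement of their inference can carry that conclusion over to floating point, even when $\theta^*$ is exactly representable.

The next two theorems isolate restoration error. They follow one weight $x_0,x_1,\dots$ through successive probes, over any period in which the updates do not change it. We assume that all actual addends have magnitude at most $V$, that $V$ is in the normal range, and that $|x_0|+rV\le\Omega/64$. For $T$ Gaussian steps one can take $V=O(\varepsilon\sqrt{\log(T/\delta)})$ with probability $1-\delta$.

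**Theorem 4.3 (Stable probes).** Set $M=V$ for an out-and-back probe, or $M=2rV$ for a paired probe in fused arithmetic. Then for all $t$,

$$|x_t-x_0|\le 20M+6\,\mathrm{ulp}(x_0).$$

If $|x_0|$ is at least $M+\mathrm{ulp}(x_0)$ from both ends of its binade, the weight changes at most once, by one ulp. For out-and-back probes these statements hold for every sequence of addends. For paired probes they hold almost surely.

By case (C), no probe can improve the bound $O(\varepsilon\sqrt{\log T})$ for BSZO's probe by more than the logarithmic factor. The out-and-back probe $(+1,-1,-1,+1)$ gives MeZO's central difference the same guarantee, at the cost of one more pass over the weights. To do substantially better, one must restore by something other than addition.

**Theorem 4.4 (Optimal restoration).**

1. Under any sequence of calls to Algorithm 1,
$$\sum_t|x_{t+1}-x_t|\le 6u\,(|x_0|+V).$$
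2. Restoration is exact on $F_V=\{x\in F:\nu(x)>3u(|x|+V)\}$. Every real $y$ with $|y|+V\le\Omega/64$ is within $4u(|y|+V)$ of $F_V$.
3. Let $V$ be a power of two with $uV\in F$. Every restoration rule that is a function of $(y,v)$ errs by at least $uV/2$ on some weight in $\{0,uV\}$, for some $|v|\le V$. It also errs by at least $ub$ on some weight in each binade $[b,2b]$ with $ub\le V$.

Part 3 shows that both terms in part 1 are necessary, even for a single restoration.

Part 2 applies during training. Suppose the initial weights and the results of all updates are rounded to $F_V$, and the range conditions continue to hold. Then the in-place run agrees bit for bit with the same run restored from a saved copy of the weights.

## 5. The bf16 Setting

Feng and Huang use $\varepsilon=10^{-4}$ and up to 20,000 steps. In bf16, the binade $[2^{-7},2^{-6}]$ has spacing $h=2^{-14}$.

**Theorem 5.1.** Let $F$ be bf16, $\varepsilon=10^{-4}$, $k=1$, and let $W$ be MeZO's probe. Let $n\ge10^9$ and $\theta^*\in F^n$, with every $|\theta_j^*|\in[176h,208h]\approx[0.0107,0.0127]$. For every in-place method with this probe, every starting point and every $T\ge5000$,

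$$\Big(\tfrac1n\,\mathbb E\|\theta_T-\theta^*\|^2\Big)^{1/2}\ \ge\ \begin{cases}14h&\text{in fused arithmetic,}\\ 5h&\text{in split arithmetic.}\end{cases}$$

These are at least 6.7% and 2.4% of the target magnitudes. Because $\mu$ is arbitrary, the theorem also applies to any $10^9$ such coordinates of a larger model.

By Theorem 4.3, BSZO's probe moves a weight in this range by at most $h$ in total, unless one of its Gaussian draws exceeds 9 in magnitude.

This suggests that part of the bf16 gap in Table 3 of Feng and Huang comes from the probe rather than the filter. Our theorems do not establish that for a language model. It could be tested by running MeZO with learning rate zero, and then with the four-leg probe.

## 6. Conclusion

For in-place methods with Gaussian directions in high dimension, the pattern of additions imposes an error floor that no choice of update coefficients can remove. BSZO's default pattern has nearly the least worst-case drift that rounded additions allow. Simplest-preimage restoration reduces that drift to the order of one rounding error. Adaptive perturbation scales, structured directions and stochastic rounding lie outside our model.

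## A. Theoretical Proofs

### A.1 Auxiliary Lemmas

A leg is nondecreasing in both the weight and the addend. Since $x$ and $0$ are floats, $|\mathrm{fl}(x+v)-x|\le2|v|$ and $|\mathrm{fl}(t)|\le2|t|$. By sign symmetry we may take all targets positive.

For $R>0$, define the potential

$$\psi(d)=1-\cos\big(\pi\min(|d|,R)/R\big)\in[0,2].$$

It satisfies $2\min(1,d^2/R^2)\le\psi(d)\le\pi^2d^2/(2R^2)$ and $|\psi'|\le\pi/R$.

**Lemma A.1.** For all real $d,\xi$,

$$\psi(d+\xi)\ge\psi(d)+\psi'(d)\xi+\frac{\pi^2\xi^2}{2R^2}\Big(1-\psi(d)-\frac{\pi|\xi|}R\Big).$$

*Proof.* The derivative $\psi'$ is Lipschitz, and $\psi''\ge(\pi/R)^2(1-\psi)$ almost everywhere. Between $d$ and $d+\xi$ we have $\psi\le\psi(d)+\pi|\xi|/R$. Apply Taylor's formula. ∎

The next lemma reduces arbitrary coefficient rules to deterministic ones.

**Lemma A.2.** Fix $T_0\le T$. Suppose that, for every coordinate $j$, every starting weight and every deterministic coefficient sequence, $\mathbb E\,\psi(\theta_{T_0,j}-\theta_j^*)\ge m$. Then every in-place method with the same probe satisfies

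$$\frac1n\mathbb E\|\theta_T-\theta^*\|^2\ge\frac{2R^2}{\pi^2}\left(m-\sqrt{\frac{8kT_0\log(n|F|)}n}\right).$$

*Proof.* Condition on $\theta_{T-T_0}$. For a fixed sequence $\boldsymbol\mu\in\mathbb R^{kT_0}$ of the remaining coefficients, let $X_j(\boldsymbol\mu)=\psi(\theta_{T,j}-\theta_j^*)-1\in[-1,1]$. These processes are independent across $j$. They are piecewise constant on semialgebraic sets, so the suprema below are measurable.

Fix the directions. As one coefficient ranges over $\mathbb R$, with the preceding state fixed, each coordinate of the next state is monotone. That state therefore takes at most $n|F|$ values. Hence $(X_j(\boldsymbol\mu))_j$ takes at most $(n|F|)^{kT_0}$ values.

Let $s_j$ be independent random signs. Symmetrization (van der Vaart and Wellner, 1996, §2.3) gives

$$\mathbb E\sup_{\boldsymbol\mu}\sum_j(\mathbb EX_j-X_j)\le2\,\mathbb E\sup_{\boldsymbol\mu}\sum_js_jX_j .$$

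Massart's (2000) lemma states that $\mathbb E\max_{x\in A}\sum_js_jx_j\le\sqrt{2n\log|A|}$ for finite $A\subset[-1,1]^n$. So the left side is at most $\sqrt{8nkT_0\log(n|F|)}$. The supremum covers the sequence that the method actually chooses. Finally, use $d^2\ge2R^2\psi(d)/\pi^2$. ∎

### A.2 Moments of One Step

In Appendices A.2 and A.3 we rescale so that $h=1$. Then $b=2^{p-1}$ and $u=1/(2b)$. The floats in $[b,2b]$ are the integers, and those in $[2b,4b]$ are the even integers.

The letter $K\ge1$ denotes constants that depend only on $W$. They do not grow with $C$, which is chosen last. In all three cases $C\le D\le b$ and $q\ge1/D$.

We follow one coordinate, so now $z\sim\mathcal N(0,I_k)$. Fix $\mu$, and let $x'$ be the result of one step from $x$. Write $\lfloor\cdot\rceil$ for the nearest integer, and put

$$\sigma=\|\mu\|,\qquad U=\sum_i\lfloor\mu_iz_i\rceil,\qquad Y=\mathbb EU^2,\qquad S=q+Y.$$

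The terms of $U$ are independent and symmetric. Therefore

$$Y\le4\sigma^2,\qquad \sigma^2\le KY\ \text{ if }\sigma\ge1,\qquad \mathbb E|U|^3\le K(1+\sigma)Y. \tag{1}$$

For terms with $|\mu_i|\le1$, the last bound uses $\Pr(|\lfloor\mu_iz_i\rceil|>j)\le e^{-j^2/2}\Pr(\lfloor\mu_iz_i\rceil\ne0)$.

**Lemma A.3.** Let $\sigma\le D$. Let $x$ be an integer in $[9b/8,15b/8]$ in cases (A) and (B), or in $[2b-3\varepsilon,2b-\varepsilon/2]$ in case (C). There is an integer random variable $\xi$ such that

$$\Pr(x'\ne x+\xi)\le\frac{KS}{D^2},\qquad|\mathbb E\xi|\le\frac{KS}D,\qquad\frac SK\le\mathbb E\xi^2\le KS,\qquad\mathbb E|\xi|^3\le K(1+\sigma)S.$$

In cases (A) and (B), $\mathbb E\xi=0$.

*Proof.* **Step 1: Localization.** Let $G$ be the event that the absolute nominal addends sum to at most $b/200$ in the probe and at most $D/200$ in the update.

On $G$, the step stays inside $(b,2b)$ in cases (A) and (B). In case (C), the probe stays inside $(b,4b)$ and ends within $K$ of $x$, and the update stays inside $(b,2b)$. Every rounding error is at most 1, and the probe's nominal addends sum to zero. Define

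$$e=(x'-x-U)\mathbf 1_G,\qquad\xi=U+e .$$

Then $|e|\le K$, and $x'=x+\xi$ on $G$. Gaussian tails, the bound $\varepsilon\le b/(C\sqrt p)$ and (1) give

$$\Pr(G^c)\le Kb^{-3}+K\sigma^4/D^4\le KS/D^2 .$$

**Step 2: Ties.** Let $Z$ be the event that some nominal addend $t$ satisfies $|t-m|\le u|t|$ for a nonzero $m\in\frac12\mathbb Z$. On $G\setminus Z$ no leg has a tie, and rounding the addends does not affect the result. For $t\sim\mathcal N(0,\tau^2)$, the condition has probability at most

$$\sum_m4u|m|\,\tau^{-1}\exp\big(-m^2/(8\tau^2)\big)\le Ku\tau .$$

Thus $\Pr(Z)\le K(\varepsilon+\sigma)/b$.

In case (B), paired legs cancel on $G\setminus Z$, so $\mathbb E|e|\le K\Pr(Z)\le KS$. In the other cases $\mathbb E|e|\le K\le KS$. With (1), this proves the upper bounds on the second and third moments.

**Step 3: The mean.** In cases (A) and (B), reflection about $x$ preserves the integers and their parity. Hence $\xi$ is an odd function of $z$, and $\mathbb E\xi=0$.

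In case (C), put $w=\varepsilon z$. Let $e_0(w)$ be the displacement of the probe, with exact addends, on the grid consisting of all integers up to $2b$ and all even integers above it. Then $|e_0|\le r$, and $e=e_0$ on $G\setminus Z$. Since $\sigma\le\varepsilon$ and $\varepsilon^2\le b$, we get $|\mathbb Ee-\mathbb Ee_0|\le KS/\varepsilon$.

Let $s_l(w)$ be the sum of the first $l$ nominal addends. Tile $\mathbb R^k$ by the cubes $Q=w_0+[-1,1]^k$ with $w_0\in2\mathbb Z^k$. Call $Q$ *good* if $|x+s_l(w)-2b|>r$ for all $l$ and all $w\in Q$. An identically zero $s_l$ meets this condition. So the other cubes lie in at most $r$ slabs of width $K$, which have probability at most $K/\varepsilon$.

On a good cube, leg $l$ always rounds to the same lattice, either $\mathbb Z$ or $2\mathbb Z$. Both lattices are symmetric about the integer $x+s_l(w_0)$, and $s_r=0$. By induction over the legs, $e_0$ is almost everywhere an odd function of $w-w_0$. So $\int_Qe_0=0$.

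Let $\rho$ be the density of $w$. The $L^1$ Poincaré inequality on $Q$ gives $|\int_Qe_0\rho|\le K\int_Q|\nabla\rho|$. The sum of these integrals is at most $K/\varepsilon$. Hence $|\mathbb E\xi|\le KS/\varepsilon$.

**Step 4: Reducing the variance bound.** Choose a constant $K_0$ such that $\sigma>K_0$ implies $Y\ge\max(1,4\sup e^2)$. For such $\sigma$, the triangle inequality gives $\mathbb E\xi^2\ge Y/4\ge S/8$.

Now let $\sigma\le K_0$. Then $\Pr(Z\cup G^c)\le K/C$. In case (B), $\mathbb Ee^2\le K_1q$ for a constant $K_1\ge1$, so the same argument applies if $Y\ge4K_1q$.

In every remaining situation $S\le Kq$. It therefore suffices to prove $\Pr(\xi\ne0)\ge q/K$. The difficulty is that the update uses the same $z$ as the probe, so it could cancel the probe's error.

**Step 5: Case (A).** On $G\setminus Z$,

$$\xi=\sum_i\big(E_i(\varepsilon z_i)+\lfloor\mu_iz_i\rceil\big),\qquad E_i(w)=\sum_{l:i_l=i}\lfloor a_lw\rceil .$$

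Each $E_i$ has period 1 away from ties. Choose a direction $i$ with unpaired legs. Let $a$ be the largest positive integer for which $m=\#(a,i)-\#(-a,i)$ is nonzero. The zero-sum condition forces $a\ge2$. On the three intervals

$$\Big(0,\tfrac1{2a}\Big),\qquad\Big(\tfrac1{2a},\ \tfrac1{2a}+\tfrac1{2a^2}\Big),\qquad\Big(1-\tfrac1{2a},\ 1\Big),$$

the function $E_i$ takes the values $0,m,0$.

Condition on the other directions. Since $\lfloor\mu_iz_i\rceil$ is monotone in $z_i$, the displayed sum cannot vanish at a point of each interval. So it is nonzero on one whole interval in every period. The $\lfloor\varepsilon\rfloor$ periods in $[0,\varepsilon]$ contribute probability at least $1/K$. For large $C$, removing $Z\cup G^c$ loses at most half of this.

**Step 6: Case (B).** Here $Y\le4K_1/C$, so all $|\mu_i|\le1/20$ for large $C$. On the event $\|z\|_\infty\le4$, $G$ holds and the update does nothing.

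Consider a probe leg with nominal addend $t\sim\mathcal N(0,\tau^2)$, where $\tau\ge\varepsilon$. The interval $[2\tau,3\tau]$ contains at least $\tau/2$ points $m\in\mathbb Z+\frac12$. Each is a float, and $\mathrm{fl}(t)=m$ for $t\in[m,m+u\tau)$. So with probability at least $u\tau/K\ge q/K$, this leg has a tie and its Gaussian is at most 4 in magnitude. After a tie, the weight is even.

If $x$ is odd, force a tie at the last leg, with $\|z\|_\infty\le4$. Then $x'$ is even.

If $x$ is even, take $i,j$ from the definition of overlapping, and force a tie at the last leg of $i$. Require the one later nominal addend of $j$ to be within $1/4$ of an odd integer. For every other direction $j'$, require $\varepsilon z_{j'}$ to be within $1/(4\max_l|a_l|)$ of an even integer. These further conditions are independent, and each has probability at least $1/K$ within $\|z\|_\infty\le4$. After the tie, one odd integer and otherwise only even integers are added. So $x'$ is odd.

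In both cases $\Pr(\xi\ne0)\ge q/K$.

**Step 7: Case (C).** Let $t=a_r\varepsilon z_i$ be the last nominal addend of the probe, and suppose $-t\in[4\varepsilon,5\varepsilon]$. On $G\setminus Z$, the weight before that leg exceeds $2b$, so it is even. Therefore

$$\xi\equiv x+\lfloor t\rceil+U\pmod2 .$$

Condition on the other directions. This range of $t$ contains at least $\varepsilon/2-2$ disjoint pairs of adjacent rounding cells of $\lfloor t\rceil$. Over the same range, $U$ jumps at most $K_0+1$ times. In each pair without a jump, the right side is odd on one cell. Each cell has probability at least $1/(K\varepsilon)$. Removing $Z\cup G^c$ leaves $\Pr(\xi\ne0)\ge1/K$. ∎

### A.3 Proof of Theorem 4.1

Fix $K$ as in Lemma A.3. We choose a small $\delta>0$ and then a large $\Lambda\ge1/\delta$, both depending only on $W$. Let $\Lambda\le R\le D/\Lambda$, and let $x^*$ be an admissible target.

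We claim that there is $\alpha>0$, depending only on $W$, with the following property. For each $\mu$ there is $s\in[q/R^2,1]$ such that

$$\mathbb E\,\psi(x'-x^*)\ge(1-s)\,\psi(x-x^*)+s\alpha\qquad\text{for all }x\in F. \tag{2}$$

**Step 1: Small updates near the target.** Let $\sigma\le\delta R$ and $d=x-x^*$, with $|d|\le3R$. Lemmas A.1 and A.3 give

$$\mathbb E\psi(x'-x^*)-\psi(d)\ge-\frac{2KS}{D^2}-\frac{\pi KS}{RD}+\frac{\pi^2S}{2R^2}\Big(\frac1K-K\psi(d)-\frac{\pi K(1+\sigma)}R\Big).$$

We have $R/D\le\delta$ and $(1+\sigma)/R\le2\delta$. For small $\delta$, the right side is therefore at least

$$\frac S{R^2}\Big(\frac1K-5K\psi(d)\Big).$$

This is (2) with $s=5KS/R^2$ and any $\alpha\le1/(5K^2)$. Also $s\le1$ for small $\delta$, because $S\le1+4\sigma^2\le5\delta^2R^2$.

**Step 2: Small updates far from the target.** Let $x>x^*+3R$; the other side is treated in the same way. Choose an integer $\hat x\in[x^*+2R,x^*+3R]$. By monotonicity $x'\ge\hat x'$. Lemma A.3 and Markov's inequality give $\Pr(x'<x^*+R)\le2KS/R^2$. So $\mathbb E\psi(x'-x^*)\ge2-4KS/R^2$, which implies (2) with the same $s$.

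**Step 3: Large updates.** Let $\sigma>\delta R$. Suppose $x\ge x^*$; again the other side is the same. With probability at least $0.13^k$, every $i$ satisfies $1\le|z_i|\le2$ and $\mu_iz_i\ge0$.

On this event, comparison with a weight started at $x^*$ shows that the probe ends above $x^*-O(1)$. No update leg decreases the weight, and one has actual addend at least $\delta R/(2\sqrt k)$. For large $\Lambda$, it follows that $x'\ge x^*+\delta R/(4\sqrt k)$. Thus $\mathbb E\psi(x'-x^*)\ge0.13^k\delta^2/(8k)$. After decreasing $\alpha$, this is (2) with $s=1$.

**Step 4: Combining.** Take $R=c_1\min\{D,\sqrt{qN}\}$, where $c_1=\min\{1/\Lambda,\ \alpha/(16\sqrt k)\}$. For large $C$ we have $R\ge\Lambda$. Put

$$T_0=\lceil R^2/q\rceil\le2c_1^2N\le T.$$

Iterating (2) shows that the hypothesis of Lemma A.2 holds with

$$m=\alpha\big(1-(1-q/R^2)^{T_0}\big)\ge\alpha/2 .$$

The square root in that lemma is at most $4c_1\sqrt k\le\alpha/4$. Hence $\frac1n\mathbb E\|\theta_T-\theta^*\|^2\ge\alpha R^2/(2\pi^2)$. ∎

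**Sharpness in (A) and (B).** With $\mu=0$ we have $S=q$. Until the weight has moved a distance $\lambda\le b/8$, the variables $\xi$ are martingale differences with conditional variance at most $Kq$. Doob's inequality and the first bound of Lemma A.3 bound the exit probability by $KqT/\lambda^2+KqT/b^2$.

### A.4 Proof of Theorem 4.3

**Step 1: Barriers.** Call a float $y$ a *barrier* if its significand is even and $|y|\in[b+M,2b-M]$ for some binade $[b,2b]$. We show that the probe fixes every barrier.

For an out-and-back block, $\mathrm{fl}(y+v)=y+v+\eta$ with $|\eta|\le h/2$. The return leg gives $\mathrm{fl}(y+\eta)=y$, because ties go to even.

For a paired probe in fused arithmetic, each leg moves the weight by at most $2V$, so the probe stays in the binade. Almost surely there are no ties. An addend $v$ then contributes $h\lfloor v/h\rceil$, and these contributions cancel in pairs.

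The probe is monotone, so no weight ever crosses a barrier.

**Step 2: Gaps.** Let $b_0<8M$ be the least power of two that is at least $4M$. For every binade with $b\ge b_0$, the points $\pm5b/4$ are barriers. If $|x_0|\le5b_0/4$, the drift is at most $5b_0/2<20M$.

Outside that range, consecutive barriers within a binade are $2h$ apart. Across a power of two with spacing $h$ below it, they are at most $2M+6h$ apart. In both cases $h\le\mathrm{ulp}(x_0)$ for any $x_0$ between them. This proves the bound.

Finally, a weight at least $M+\mathrm{ulp}(x_0)$ from both ends of its binade is a barrier or has barriers as both neighbors. ∎

### A.5 Proof of Theorem 4.4

**Step 1: One restoration.** The set $I=I(y,v)$ consists of consecutive floats and has diameter at most $\mathrm{ulp}(y)$. For a nonzero float $x$ in our range, both $x\pm\nu(x)$ are floats with larger $\nu$. So between two floats with equal $\nu$ lies one with larger $\nu$, and the maximizer $\tilde x$ is unique.

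Let $x\in I$ with $x\ne\tilde x$. Then $\tilde x-x$ is a nonzero multiple of $\nu(x)$, so

$$\nu(x)\le|\tilde x-x|\le\mathrm{ulp}(y). \tag{3}$$

If $\tilde x\ne0$, then $|\tilde x-x|<\nu(\tilde x)$, since otherwise $I$ would contain one of $\tilde x\pm\nu(\tilde x)$. Both sides are multiples of $\nu(x)$, so

$$|\tilde x-x|\le\nu(\tilde x)-\nu(x). \tag{4}$$

**Step 2: Telescoping.** Consider finitely many calls, and let $H$ be the largest $\mathrm{ulp}(y)$ encountered. A zero weight never changes, so (4) applies to every change except possibly the last.

The changes before the last one therefore sum to at most the value of $\nu$ just before the last change. By (3), both that value and the last change are at most $H$. The total variation is thus at most $2H$, and

$$H\le2u(1+u)\,(|x_0|+2H+V).$$

Since $u\le1/16$, this gives $H\le3u(|x_0|+V)$. By induction on the number of calls, no overflow occurs. This proves part 1.

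**Step 3: Exactness.** For $x\in F_V$ we have $\mathrm{ulp}(y)\le3u(|x|+V)<\nu(x)$. By (3), $x$ is restored exactly.

Given a real $y$, let $P$ be the power of two in $\big(4u(|y|+V),\,8u(|y|+V)\big]$, and let $x$ be a multiple of $P$ nearest to $y$. Then $|x-y|\le4u(|y|+V)$. Also $x\in F$, because $|x|/P<2^p$ and $P$ is at least the subnormal spacing. Finally,

$$3u(|x|+V)\le3u(1+4u)(|y|+V)<P\le\nu(x).$$

This proves part 2.

**Step 4: Optimality.** With $v=V$, the weights $0$ and $uV$ are both sent to $V$. With $v=h/2=ub$, the weights $b+h$ and $b+2h$ are both sent to $b+2h$. In each pair, one weight must be restored with an error of at least half their distance. ∎

### A.6 Proof of Theorem 5.1

Rescale so that $h=1$. The binade is $[128,256]$, $\varepsilon=1.6384$, and $x^*\in[176,208]$. Take $R=32$, and put $\varphi=1-\psi$ and $g=1-\max(\varphi,0)$.

Fix $\mu$. Let $\xi_0$ and $\xi_1$ be the displacements of one step on the infinite grid $\mathbb Z$, using the actual addends, from an even and from an odd start. Each is an odd function of $z$. Put $s_j=\mathbb Eg(\xi_j)\in[0,1]$.

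**Step 1: Contraction.** For $|d|\le R$ and every $\xi$,

$$\tfrac12\big(\varphi(d+\xi)+\varphi(d-\xi)\big)\le(1-g(\xi))\,\varphi(d). \tag{5}$$

For $|\xi|\le R/2$, this follows from $\varphi(y)\le\cos(\pi y/R)$ and the addition formula. For $|\xi|>R/2$, we have $|d+\xi|+|d-\xi|\ge R$, so the left side is nonpositive and the right side is zero.

If $|x-x^*|\le R$ and $|z|\le9$, the probe stays in the binade. The real and idealized steps then agree, or both end outside $(128,256)$ on the same side. Either way they give the same value of $\varphi$.

If $x>x^*+R$, compare with the start $x^*+R$, whose idealized displacement is some $\xi_j$. On $|z|\le9$, monotonicity gives $\varphi(x'-x^*)\le\varphi(\max(R+\xi_j,0))$. The average of this bound over $\pm\xi_j$ is

$$-\tfrac12\big(1+\varphi(\xi_j)\big)\le-(1-g(\xi_j)).$$

The case $x<x^*-R$ is the same.

Since $2\Pr(|z|>9)<10^{-18}$, for every $x\in F$ there is $j\in\{0,1\}$ with

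$$\mathbb E\psi(x'-x^*)\ge\psi+s_j(1-\psi)-10^{-18},\qquad\psi=\psi(x-x^*).$$

Let $s_{\min}=\min_js_j$ and $\bar s=(s_0+s_1)/2$. Checking the endpoints $\psi=0$ and $\psi=2$ shows that $s_j(1-\psi)\ge s_{\min}-\bar s\psi$. Therefore

$$\mathbb E\psi(x'-x^*)\ge(1-\bar s)\,\psi+s_{\min}-10^{-18}. \tag{6}$$

**Step 2: The update cannot cancel the error.** Without ties, the addends $v,-2v,v$ produce the displacement $2\lfloor v\rceil-\lfloor2v\rceil$. This equals $+1$ if the fractional part of $v$ is in $(\frac12,\frac34)$, and $-1$ if it is in $(\frac14,\frac12)$.

Suppose $\mu\ge0$ and

$$\varepsilon z\in[0.51,0.74]\cup[1.52,1.73]\cup[2.53,2.72].$$

Even after the addends are rounded, the probe contributes $+1$, and the update does not decrease the weight. Bounding the density by its value at each right endpoint gives probability at least $0.050+0.029+0.011=0.09$.

For $\mu<0$, shift the three intervals down by $1/4$. Their probability increases, the probe contributes $-1$, and the update does not increase the weight.

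Including negative $z$, we obtain $\Pr(\xi_j\ne0)\ge0.18$ for both $j$. Hence

$$s_{\min}\ge0.18\,g(1)\ge8.66\times10^{-4}.$$

**Step 3: Comparing parities.** In fused arithmetic $\xi_0=\xi_1$ almost surely, so $s_{\min}=\alpha\bar s$ with $\alpha=1$.

In split arithmetic the idealized step is monotone and commutes with translation by 2, so $|\xi_0-\xi_1|\le1$. The function $\sqrt g$ is concave and nondecreasing in $|\xi|$ and vanishes at zero. So $|\sqrt{g(\xi_0)}-\sqrt{g(\xi_1)}|\le\sqrt{g(1)}$. Minkowski's inequality gives

$$\max_js_j\le\big(1+0.18^{-1/2}\big)^2s_{\min}\le11.3\,s_{\min}.$$

Thus $s_{\min}\ge\alpha\bar s$ with $\alpha=0.162$.

**Step 4: Combining.** Iterate (6) for $T_0=5000$ steps. Since $(1-8.66\times10^{-4})^{5000}<0.0132$, the hypothesis of Lemma A.2 holds with $m=0.986\,\alpha$. For $n\ge10^9$ and $|F|\le2^{16}$, the square root in that lemma is below $0.036$. Since $2R^2/\pi^2>207.5$,

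$$\frac1n\mathbb E\|\theta_T-\theta^*\|^2\ge207.5\,(0.986\,\alpha-0.036).$$

This exceeds $14^2$ for $\alpha=1$ and $5^2$ for $\alpha=0.162$. ∎
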